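\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\XOR}{\mathrm{XOR}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{obs}[definition]{Observation}

\begin{document}

\title{\bf The Largest Noise-Independent Mixing Time of Logit Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

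\begin{abstract}
We consider the \emph{logit dynamics} of a strategic game, in which a random player
revises her strategy at each step by a noisy best response with inverse noise $\beta$.
Auletta, Ferraioli, Pasquale and Persiano found that the mixing time grows exponentially
in $\beta$ for some games, such as their XOR game, and is bounded independently of
$\beta$ for others, such as their OR game. We ask how large a mixing time of the second
kind can be.

For games with $n\geq2$ players and $m\geq2$ strategies each, we prove that the worst case
lies between $(c(m+n))^{r}$ and $(C(m+n))^{r}$, where $r=m^n-(m-1)^n$ and $c,C>0$ are
absolute constants. For two strategies it is $(n+\bigO(1))^{2^n}$. The lower bounds use
only the payoffs $0$ and $-1$. The largest earlier lower bound known to us is
$\Omega(m^{n-1})$. Within the class of potential games the worst case is much smaller: it
is $\Theta(n\,m^{2n})$ for every fixed $m$.
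\end{abstract}

\section{Introduction}

An equilibrium describes a system of selfish agents only if the agents get to it. Auletta,
Ferraioli, Pasquale and Persiano~\cite{AFPP} proposed to use as an equilibrium the
stationary distribution of Blume's \emph{logit dynamics}~\cite{Blume}. This distribution
exists and is unique for every finite game and every inverse noise $\beta\geq0$. What
varies from game to game is the \emph{mixing time}, the number of steps needed to approach
it.

The games analyzed in~\cite{AFPP} fall into two groups:
\begin{itemize}
\item For coordination games and for the XOR game the mixing time is exponential in
$\beta$, so that it becomes arbitrarily large as the players become more rational;
\item For Matching Pennies, for a three-player congestion game and for the OR game one
bound holds for all $\beta$.
\end{itemize}
Membership in the second group looks like a useful guarantee, since it requires no
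knowledge of how rational the players are. For the $n$-player OR game the best bound valid
for all $\beta$ is between $\Omega(2^n)$ and $\bigO(n^{5/2}2^n)$~\cite{AFPP}, which is
about the number of strategy profiles. It is natural to ask whether a bound of this size
extends to the whole group.

In this paper we show that it does not, and we find the bound that does. Let $T(n,m)$ be
the supremum of the mixing time over all $\beta$ and over all games with $n$ players and
$m$ strategies per player whose mixing time is bounded in $\beta$. We determine
$\log T(n,m)$ up to a factor $1+o(1)$ as $m+n\to\infty$, whatever the relation between $m$
and $n$.

\smallskip\noindent{\bf Related Works and Our Results.}
We first recall what is known for the logit dynamics, and then some results for other
dynamics.

\smallskip\noindent{\em Bounds independent of the noise.}
The closest work is that of Auletta, Ferraioli, Pasquale, Penna and Persiano~\cite{AFPPP}.
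They extend the result for the OR game to all games with a dominant profile, with an upper
bound $\bigO(m^n n\log n)$, and they give such a game with mixing time $\Omega(m^{n-1})$.
We know of no larger lower bound on $T(n,m)$ in the literature. The same two groups of
games appear when all the players update simultaneously~\cite{Concurrent}.

\smallskip\noindent{\em Best-response paths.}
The behavior of noisy dynamics at vanishing noise is governed by the closed classes of the
noiseless dynamics~\cite{Young}, which for best responses are known as \emph{sink
equilibria}~\cite{GMV}. Games in which a Nash equilibrium can be reached from every
profile are called \emph{weakly acyclic} (see~\cite{Young,FJS}). Ackermann and
R\"oglin~\cite{AR} study the time that random best responses take in one class of such
games. For two players with unique best responses, a simple path in the best-response
digraph has length at most $2m-1$ (see, for example,~\cite{KLZ}).

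\smallskip\noindent{\em Other learning dynamics.}
Anagnostides, Panageas, Patris and Sandholm~\cite{APPS} embed a long chordless path of the
hypercube, a \emph{snake}, in a potential game and obtain a doubly exponential lower bound
for fictitious play. Our example for potential games also uses a snake. For the logit
dynamics, however, Theorem~\ref{thm:pot} shows that a mixing time bounded in $\beta$ can
be doubly exponential in $n$ only if the game has no potential.

\smallskip\noindent{\em Our work.}
Let $n,m\geq2$ and $r=m^n-(m-1)^n$. Our results are the following.
\begin{itemize}
\item We begin with an explicit two-strategy game whose costs multiply those of the OR
game and of the XOR game. Its mixing time is bounded in $\beta$, but the least such bound
is doubly exponential in $n$. With eight players it exceeds $10^{90}$
(Theorem~\ref{thm:orxor});
\item We then construct, for all $n$ and $m$, a game with payoffs in $\{0,-1\}$ whose
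mixing time is bounded in $\beta$ and is at least $(c(m+n))^r$ for large $\beta$
(Theorem~\ref{thm:lower});
\item We prove that every mixing time that is bounded in $\beta$ is at most $(C(m+n))^r$
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}). For $m=2$ the two bounds sharpen
to $T(n,2)=(n+\bigO(1))^{2^n}$. The value of $T(n,m)$ does not change if ties between
payoffs are forbidden;
\item Finally, for potential games with mixing time bounded in $\beta$, we show that the
worst case is between $\Omega(nm^{2n-2})$ and $64\,nm^{2n-1}$ (Theorem~\ref{thm:pot}). For
two strategies this is $\Theta(n4^n)$, roughly the square of the value for the OR game.
\end{itemize}

The mechanism behind the large lower bounds is the familiar one of a walk that has to
climb a long path against a drift. The difficulty is to realize it in a game. Every player
has a best response at every profile, and it does not depend on her own current strategy.
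Thus a move that is allowed from one profile is also allowed from all the profiles that
differ from it only in the strategy of the mover, and this creates shortcuts. A dimension
count shows that a path without shortcuts has at most $r$ moves. We attain this length by
a recursion that extends the reflected Gray code (see~\cite[Section~7.2.1.1]{Knuth}) to
$m$ symbols and that provides a drift of order $m+n$ in geometric mean.

\paragraph{Organization of the paper.}
Section~\ref{sec:markov} collects standard facts on Markov chains.
Section~\ref{sec:model} defines the model and describes the lower bound technique.
Sections~\ref{sec:orxor} and~\ref{sec:ladder} contain the two constructions, and
Section~\ref{sec:upper} contains the matching upper bound. Potential games are treated in
Section~\ref{sec:pot}, and Section~\ref{sec:concl} lists some open problems.

\smallskip\noindent{\em Notation.}
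Vectors are in bold, and $|\ba|$ is the number of nonzero entries of $\ba$. The complement
of a set $A$ is $\overline A$. For a sequence of sets $C_1,C_2,\dots$ we write $C_{<k}$
and $C_{\leq k}$ for the union of those with index less than $k$ and at most $k$.
Logarithms are natural.

\section{Markov chain tools and notation}\label{sec:markov}

Let $(X_t)$ be an irreducible aperiodic chain on a finite set $\Omega$, with transition
matrix $P$ and stationary distribution $\pi$. We set
$$
d(t)=\max_{x}\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}},\qquad \tm=\min\{t: d(t)\leq1/4\}.
$$
The distance $\|P^t(x,\cdot)-\pi\|_{\mathrm{TV}}$ is nonincreasing in $t$. By the triangle
inequality,
\begin{equation}\label{eq:twostarts}
P^t(x,A)-P^t(y,A)\leq1/2\qquad\text{for all states $x,y$, all $A\subseteq\Omega$ and all }
t\geq\tm .
\end{equation}
We write $\tau_z$ for the first time $t\geq0$ at which $X_t=z$, and $\tau_z^+$ for the
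first such time $t\geq1$. Norms and inner products of functions are those of $L^2(\pi)$,
in which $P$ is a contraction. We also set
$$
Q(A,B)=\sum_{x\in A,\,y\in B}\pi(x)P(x,y),\qquad
\Dir(f)=\langle f,f-Pf\rangle=\tfrac12\,\E_\pi\big[(f(X_1)-f(X_0))^2\big].
$$

\paragraph{Hitting times.}
For $y\neq z$, let $G_z(y)=1/\Prb_y(\tau_z<\tau_y^+)$ be the expected number of visits to
$y$ before $\tau_z$, starting from $y$. The next two theorems can be found in Chapters~2
and~3 of~\cite{AF}; see also~\cite{LPW}.

\begin{theorem}[Hitting time identities]\label{thm:identities}
For all states $y\neq z$,
$$
G_z(y)=\pi(y)\big(\E_y[\tau_z]+\E_z[\tau_y]\big)\qquad\text{and}\qquad
\E_\pi[\tau_z]=\sum_{t\geq0}\Big(\frac{P^t(z,z)}{\pi(z)}-1\Big).
$$
\end{theorem}

\begin{theorem}[Reversible chains]\label{thm:reversible}
If the chain is reversible, then for all states $y\neq z$ and all $t$,
$$
\frac{\pi(y)}{G_z(y)}=\min\{\Dir(f):f(y)=1,\ f(z)=0\}\qquad\text{and}\qquad
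4\|P^t(z,\cdot)-\pi\|_{\mathrm{TV}}^2\leq\frac{P^{2t}(z,z)}{\pi(z)}-1 .
$$
\end{theorem}

\section{The model and the problem}\label{sec:model}

A game $\G$ has $n\geq2$ players, each with strategy set $\{0,\dots,m-1\}$, where
$m\geq2$. Player $i$ has a real utility function $u_i$ on the set of profiles
$\Omega=\{0,\dots,m-1\}^n$. Throughout the paper,
$$
N=m^n\qquad\text{and}\qquad r=m^n-(m-1)^n .
$$
The \emph{line} through $\x$ in \emph{direction} $i$ is the set of profiles that agree
with $\x$ outside coordinate $i$.

\begin{definition}[Logit dynamics~\cite{Blume}]
Let $\beta\geq0$. For a line $\ell$ in direction $i$, let $\sigma_\ell$ be the probability
distribution on $\ell$ with $\sigma_\ell(\y)$ proportional to $e^{\beta u_i(\y)}$. From a
profile $\x$, the logit dynamics picks one of the $n$ lines $\ell$ through $\x$ uniformly
at random and moves to a profile drawn from $\sigma_\ell$.
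\end{definition}

The chain is irreducible and aperiodic. Its transition matrix is $P=\frac1n\sum_iP_i$,
where $P_i$ is the update of player $i$. Since $P_i^2=P_i$, we have
\begin{equation}\label{eq:repeat}
P^2(\x,\y)\geq\tfrac1nP(\x,\y)\qquad\text{for all }\x,\y .
\end{equation}
The quantities that we study are
$$
T(\G)=\sup_{\beta\geq0}\tm\qquad\text{and}\qquad
T(n,m)=\sup\{T(\G):T(\G)<\infty\},
$$
where the second supremum is over games with $n$ players and $m$ strategies.

\paragraph{Rooted games.}
A \emph{best response} on a line in direction $i$ is a profile that maximizes $u_i$ on
that line. A \emph{best-response move} goes from a profile $\x$ to a best response on a
line through $\x$; moves between tied best responses are allowed. A profile is a
\emph{strict Nash equilibrium} if it is the only best response on each of its lines. We
call a profile a \emph{root} if it can be reached from every profile by best-response
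moves, and we call a game \emph{rooted} if it has a root. The following observation is
standard.

\begin{obs}\label{obs:unrooted}
If $\G$ is not rooted, then there is $\delta>0$ such that $\tm\geq e^{\delta\beta}/(4m)$
for all $\beta$.
\end{obs}
\begin{proof}
The graph of best-response moves has two disjoint nonempty sets $A$ and $B$ that no move
leaves. Let $\delta$ be the least positive difference between two payoffs of one player.
A step of the logit dynamics fails to be a best-response move with probability at most
$me^{-\delta\beta}$. Hence $P^t(\x,A)-P^t(\y,A)\geq1-2tme^{-\delta\beta}$ for $\x\in A$
and $\y\in B$, and we apply~\eqref{eq:twostarts}.
\end{proof}

Theorem~\ref{thm:upper} gives the converse, so $T(\G)$ is finite exactly when $\G$ is
rooted.

\subsection{Description of the lower bound technique}

Let $P_\infty$ be the limit of $P$ as $\beta\to\infty$. This chain picks a random line
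through the current profile and moves to a uniformly random best response on it.

\begin{lemma}[Drift]\label{lem:drift}
Let $\G$ have payoffs in $\{0,-1\}$ and a strict Nash equilibrium $\z$. Let
$C_1,\dots,C_L$ be disjoint nonempty sets of profiles that do not contain $\z$, and let
$w_2,\dots,w_L>0$. Suppose that for every $k$ and every $\x\in C_k$
\begin{enumerate}
\item $P_\infty(\x,C_{\leq k+1})=1$ if $k<L$;
\item $P_\infty(\x,C_{<k})\geq w_k\,P_\infty(\x,\overline{C_{\leq k}})$ if $k\geq2$.
\end{enumerate}
Then $\tm\geq\frac16\min\{K,e^\beta/m\}$ for every $\beta$, where $K=w_2\cdots w_L$.
\end{lemma}
\begin{proof}
Run $P_\infty$ for $t$ steps from a profile $\x\in C_1$, stopping it if it leaves
$C_{\leq L}$. Let $\nu_k$ be the expected number of steps from $C_k$ to
$\overline{C_{\leq k}}$. For $k\geq2$, the expected number of steps from $C_k$ into
$C_{<k}$ is at least $w_k\nu_k$, by the second condition. The chain starts in $C_{<k}$, so
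it enters this set at most as many times as it leaves it. By the first condition it can
leave only from $C_{k-1}$. Therefore $\nu_{k-1}\geq w_k\nu_k$. As $\nu_1\leq t$, the chain
leaves $C_{\leq L}$ within $t$ steps with probability $\nu_L\leq t/K$.

A step of $P$ can be coupled with a step of $P_\infty$ so that they differ with
probability at most $me^{-\beta}$, and $P_\infty$ never leaves $\z$. Hence
$$
P^t(\z,\z)-P^t(\x,\z)\geq1-2tme^{-\beta}-t/K .
$$
By~\eqref{eq:twostarts} we get $\tm\cdot(2me^{-\beta}+1/K)\geq1/2$, which implies the
lemma.
\end{proof}

\section{The OR--XOR game}\label{sec:orxor}

In the OR game and in the XOR game of~\cite{AFPP}, every player pays the OR, respectively
the XOR, of all the strategies. We combine the two as follows. There are $n\geq3$ players
with strategies $0$ and $1$. The utility of a player $i<n$ is
$$
u_i(\x)=\begin{cases}
-\OR(x_1,\dots,x_n), & \text{if }x_n=0;\\
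-\OR(x_1,\dots,x_{i-2},1-x_{i-1})\cdot\XOR(x_i,\dots,x_n), & \text{if }x_n=1;
\end{cases}
$$
where for $i=1$ the OR in the second line is empty and equals $0$. The last player has
utility
$$
u_n(\x)=-\XOR\big(x_n,\OR(x_1,\dots,x_{n-1})\big).
$$
When $x_n=1$, the moves that leave a player indifferent are the legal moves of the Chinese
rings puzzle, which trace the reflected Gray code~\cite{Knuth}.

\begin{theorem}[Lower bound on mixing time]\label{thm:orxor}
The OR--XOR game is rooted, and for every $\beta$ its mixing time satisfies
$$
\tm\geq\frac16\min\Big\{\frac{e^\beta}{2},\ \prod_{j=1}^{n-2}(2j-1)^{\binom{n-1}{j}}\Big\}.
$$
\end{theorem}
\begin{proof}
For a profile $\x$ with $x_n=1$ and for $i<n$, let $y_i=\XOR(x_i,\dots,x_n)$. Define the
\emph{rank} of $\x$ as $\sum_{i<n}2^{i-1}y_i$. The rank is a bijection from these profiles
onto $\{0,\dots,2^{n-1}-1\}$, and the top rank belongs to $(0,\dots,0,1)$.

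When a player $i<n$ switches, the digits $y_1,\dots,y_i$ are complemented. The rank
decreases if and only if $y_i=1$ before the switch. It changes by exactly one if and only
if $y_1,\dots,y_{i-1}$ all differ from $y_i$, that is, if and only if the OR factor in
$u_i$ vanishes. This factor does not depend on $x_i$. So player $i$ is indifferent between
two consecutive ranks, and in all other cases she strictly prefers the lower rank. Player
$n$ strictly prefers strategy $1$, unless $x_1=\dots=x_{n-1}=0$, in which case she
strictly prefers $0$.

The profile $\mathbf 0$ is a strict Nash equilibrium, and it is a root. Indeed, from any
other profile with $x_n=0$ player $n$ can move to $1$. From a profile with $x_n=1$ the
rank can be raised one unit at a time up to $(0,\dots,0,1)$, where player $n$ moves to
$\mathbf 0$.

For $1\leq k\leq 2^{n-1}-1$, let $C_k$ consist of the profile of rank $k-1$. From this
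profile $P_\infty$ raises the rank by one with probability $1/(2n)$, and it has no other
way to leave $C_{\leq k}$. If $k-1$ has $j\geq1$ binary digits equal to $1$, then $j$
players can lower the rank and exactly one of them is indifferent. So the rank decreases
with probability $(2j-1)/(2n)$. The theorem follows from Lemma~\ref{lem:drift} with
$w_k=2j-1$.
\end{proof}

For $n=8$ the product is $3^{21}5^{35}7^{35}9^{21}11^{7}>2\cdot10^{91}$. For this game, a
bound independent of $\beta$ exists, but the mixing time is at least $e^\beta/12$ until it
has passed $10^{90}$.

\section{The ladder game}\label{sec:ladder}

The OR--XOR game has only two strategies and its path covers only half of the profiles. In
this section we remove both restrictions.

\begin{definition}[Ladder]
A \emph{ladder} is a sequence of triples $(\bv_k,C_k,\ell_k)$, $k=1,\dots,L$, in which
$\ell_k$ is a line, $\bv_k\in C_k\subseteq\ell_k$, and
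\begin{itemize}
\item[\rm(L1)] $\ell_k\cap C_{<k}=\emptyset$ for every $k$;
\item[\rm(L2)] $\bv_{k+1}\in\ell_k$ for every $k<L$.
\end{itemize}
The sets $C_k$ are the \emph{rungs}. The \emph{back-degree} $b_k$ is the minimum, over
$\x\in C_k$, of the number of lines through $\x$ that meet $C_{<k}$. The \emph{weight} of
the ladder is
$$
K=\prod_{k=2}^L\big(b_k-\tfrac12\big)\big(|C_k|+1\big).
$$
\end{definition}

By (L1) the rungs are disjoint and the lines $\ell_k$ are distinct. The two factors in the
weight measure two sources of drift. Many players may want to undo the progress made so
far, and the one player who can make further progress may have many other best responses.

\begin{theorem}[Lower bound on mixing time]\label{thm:lower}
For all $n,m\geq2$ there is a rooted game with payoffs in $\{0,-1\}$, whose root is a
strict Nash equilibrium, such that for every $\beta$
$$
\tm\geq\frac16\min\Big\{\frac{e^\beta}{m},\,K\Big\},\qquad\text{where}\quad
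K\geq\Big(\frac{m+n}{1600}\Big)^{r}.
$$
Moreover, for $m=2$ and $n\to\infty$ we have $K\geq(n-\bigO(1))^{2^n}$.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:avoid} we construct a ladder, two profiles $\z$ and
$\bv_{L+1}\in\ell_L$, and an integer $D$ with the following properties, where
$U=C_{\leq L}$:
\begin{itemize}
\item[(a)] no line through $\z$ meets $U$;
\item[(b)] the set $F=\{\x:x_i=z_i\text{ for all }i\leq D\}$ contains $\bv_{L+1}$ and is
disjoint from $U$;
\item[(c)] $b_k\geq1$ for every $k\geq2$.
\end{itemize}
In Lemma~\ref{lem:weight} we show that its weight $K$ satisfies the stated bounds.

We choose a nonempty subset $W(\ell)$ of every line $\ell$:
\begin{itemize}
\item[(W1)] $W(\ell_k)=C_k\cup\{\bv_{k+1}\}$ for $k=1,\dots,L$;
\item[(W2)] for any other line that meets $U$, $W(\ell)=\ell\cap C_j$, where $C_j$ is the
first rung that it meets;
\item[(W3)] for a line in direction $i$ that misses $U$,
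$W(\ell)=\{\x\in\ell:x_i=z_i\}$.
\end{itemize}
In the \emph{ladder game}, $u_i(\x)=0$ if $\x\in W(\ell)$ for the line $\ell$ through $\x$
in direction $i$, and $u_i(\x)=-1$ otherwise. Thus $W(\ell)$ is the set of best responses
on $\ell$.

\smallskip\noindent\underline{The root:}
By (a) and (W3), $\z$ is a strict Nash equilibrium. From $C_k$ there is a move to
$\bv_{k+1}$, so every profile in $U$ can reach $\bv_{L+1}\in F$. The lines through
profiles of $F$ in directions $i>D$ stay in $F$ and so miss $U$. By (W3), every profile in
$F$ can therefore reach $\z$. Finally, take any $\x\neq\z$ and a direction $i$ with
$x_i\neq z_i$. The line through $\x$ in direction $i$ either meets $U$ and offers a move
into $U$, or misses $U$ and offers a move that reduces the Hamming distance to $\z$. Hence
$\z$ is a root.

\smallskip\noindent\underline{The drift:}
Let $\x\in C_k$ and let $\ell\neq\ell_k$ be a line through $\x$. By (L1), either
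$\ell=\ell_j$ with $j<k$, or $\ell$ falls under (W2). In both cases
$W(\ell)\subseteq C_{\leq k}$. So from $\x$ the chain $P_\infty$ can leave $C_{\leq k}$
only by moving to $\bv_{k+1}$, which has probability $1/(n(|C_k|+1))$.

Let now $k\geq2$. At least $b_k$ lines through $\x$ meet $C_{<k}$, and $\ell_k$ is not one
of them. For each of them other than $\ell_{k-1}$ we have $W(\ell)\subseteq C_{<k}$, and
at least half of $W(\ell_{k-1})$ lies in $C_{<k}$. Hence
$P_\infty(\x,C_{<k})\geq(b_k-\frac12)/n$. We can thus apply Lemma~\ref{lem:drift} with
$w_k=(b_k-\frac12)(|C_k|+1)$, which is positive by (c).
\end{proof}

\subsection{Technical lemmas}

A \emph{box} of dimension $q\geq1$ is a product $B=B_1\times\dots\times B_q$ of nonempty
finite sets, whose sizes $m_1,\dots,m_q$ are its \emph{sides}. It is \emph{balanced} if
any two sides differ by at most one. A direction $j$ is \emph{short} if $m_j=\min_im_i$.
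Lines and ladders in a box are defined as in $\Omega$. The direction of a line is part of
its description, even if the line has only one point. We set
$$
Z(B)=\Big\{\ba\in\prod_{i=1}^q\{0,\dots,m_i-1\}:\ a_i=0\text{ for some }i\Big\},
\qquad\text{so that}\quad |Z(B)|=\prod_im_i-\prod_i(m_i-1).
$$
For $q\geq2$ we denote by $a_{(2)}$ the second smallest entry of $\ba$, counted with
multiplicity.

\begin{lemma}\label{lem:box}
Let $B$ be a balanced box of dimension $q$, let $\bv\in B$, and let $j$ be a short
direction. There is a ladder in $B$ with $\bv_1=\bv$ whose rungs partition $B$ and whose
last line has direction $j$. Its rungs can be labelled bijectively by $Z(B)$ so that
\begin{enumerate}
\item the first rung has label $\mathbf 0$, and it equals $\{\bv\}$ if $q\geq2$;
\item the rung with label $\ba$ has back-degree at least $|\ba|$;
\item if $q\geq2$, the rung with label $\ba$ has at least $a_{(2)}$ points.
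\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $m_1+\dots+m_q$. If $q=1$, or if all sides are $1$, then
$Z(B)=\{\mathbf 0\}$ and we take the single rung $B$, with the line through $\bv$ in
direction $j$.

Otherwise, since $j$ is short and $q\geq2$, there is a direction $i\neq j$ whose side
$m_i\geq2$ is the largest. Choose $c\in B_i$ different from the $i$-th coordinate of
$\bv$, and split $B$ into
$$
B'=\{\x\in B:x_i\neq c\}\qquad\text{and}\qquad B''=\{\x\in B:x_i=c\}.
$$
Then $B'$ is a balanced box of dimension $q$ in which $i$ is short. Ignoring coordinate
$i$, the set $B''$ is a balanced box of dimension $q-1$ in which $j$ is short.

By induction, take a ladder in $B'$ that starts at $\bv$ and ends in direction $i$, and
extend its lines to lines of $B$. The last line meets $B''$ in one point. Take a ladder in
$B''$ that starts at this point and ends in direction $j$, and append it. Property (L2) is
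clear. Property (L1) holds because the lines of the first ladder gain only points of
$B''$, while the lines of the second ladder miss $B'$.

The rungs in $B'$ keep their labels. In the label of each rung in $B''$ we insert the
nonzero entry $m_i-1$ at position $i$. This gives a bijection with $Z(B)$, and the first
claim is inherited from $B'$. The line in direction $i$ through any point of $B''$ meets
$B'$, which is covered by earlier rungs. So the back-degrees in $B''$ increase by one,
which proves the second claim. For the third claim only the rungs in $B''$ need to be
checked. If $q\geq3$, inserting an entry cannot increase the second smallest entry. If
$q=2$, the only such rung is $B''$ itself, and it has $m_j\geq m_i-1=a_{(2)}$ points.
\end{proof}

For $B=\Omega$ the lemma gives a ladder with $r$ rungs. It leaves no room for the root,
because all the lines through a strict Nash equilibrium lead to it. We now clear these
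lines by giving up a small part of the ladder. The coordinates of the root are chosen
while the ladder is being built.

\begin{lemma}\label{lem:avoid}
Let $D\geq1$ be the largest integer with $D^2+D\leq n$. There are a ladder in $\Omega$ and
profiles $\z$ and $\bv_{L+1}\in\ell_L$ with the properties {\rm(a)}, {\rm(b)} and {\rm(c)}
listed in the proof of Theorem~\ref{thm:lower}.
\end{lemma}
\begin{proof}
We go through the pairs $(s,t)\in\{1,\dots,D\}^2$ in lexicographic order. In stage $(s,t)$
we cover with rungs the set $B_{s,t}$ of profiles $\x$ that satisfy
\begin{equation}\label{eq:frozen}
x_i=z_i\qquad\text{for }1\leq i<s\text{ and for }sD<i<sD+t,
\end{equation}
together with $x_s\neq z_s$ and $x_{sD+t}\neq z_{sD+t}$. We maintain a current profile
$\y$, which is arbitrary at first. At the start of stage $(s,t)$ it satisfies
\eqref{eq:frozen}, and also $y_s\neq z_s$ if $t>1$.

The stage runs as follows. If $t=1$, choose $z_s\neq y_s$. In every case choose
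$z_{sD+t}\neq y_{sD+t}$. These coordinates of $\z$ have not been chosen before. Now
$B_{s,t}$ is defined and contains $\y$. Ignoring the coordinates fixed by
\eqref{eq:frozen}, it is a balanced box of dimension $n-s-t+2\geq2$. Its sides are $m-1$
in the directions $s$ and $sD+t$, and $m$ in the others. Let $j=sD+t$ if $t<D$, and let
$j=s$ if $t=D$. Append the ladder of Lemma~\ref{lem:box} in $B_{s,t}$ that starts at $\y$
and ends in the short direction $j$, with its lines extended to $\Omega$. Then replace
$\y$ by the point of the last line whose $j$-th coordinate is $z_j$. This point meets the
requirements for the next stage. After the last stage we set $\bv_{L+1}=\y$ and choose the
remaining coordinates of $\z$ arbitrarily.

Property (L2) holds by construction. All the points of a line used in stage $(s,t)$
satisfy \eqref{eq:frozen}, while every point of an earlier box violates
\eqref{eq:frozen}. Together with Lemma~\ref{lem:box} this gives (L1).

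Every profile in $B_{s,t}$ differs from $\z$ in at least two coordinates, one of which is
$s\leq D$. Moreover $\bv_{L+1}$ agrees with $\z$ in the coordinates $1,\dots,D$. This
proves (a) and (b). A rung with nonzero label has positive back-degree by
Lemma~\ref{lem:box}. A rung $C_k$ with label $\mathbf 0$ and $k\geq2$ is the single point
$\bv_k$, which lies on $\ell_{k-1}$. This proves (c).
\end{proof}

\begin{lemma}\label{lem:weight}
The ladder constructed in Lemma~\ref{lem:avoid} has weight $K\geq((m+n)/1600)^r$. For
$m=2$ and $n\to\infty$, it has weight $K\geq(n-\bigO(1))^{2^n}$.
\end{lemma}
\begin{proof}
For a label $\ba$ let $w(\ba)=w'(\ba)\,w''(\ba)$, where
$$
w'(\ba)=\max\{1,|\ba|\}-\tfrac12\qquad\text{and}\qquad w''(\ba)=\max\{1,a_{(2)}\}+1 .
$$
By Lemma~\ref{lem:box}, property (c) and the equality $w(\mathbf 0)=1$, we have
\begin{equation}\label{eq:logK}
\log K\geq\sum_{s,t=1}^D\ \sum_{\ba\in Z(B_{s,t})}\log w(\ba).
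\end{equation}
We will use the following elementary bounds for a binomial variable $S$ with parameters
$p$ and $1/2$:
\begin{equation}\label{eq:binomial}
\E\Big[\frac1{S+1}\Big]\leq\frac2{p+1},\qquad
\E\Big[\frac1{(S+1)(S+2)}\Big]\leq\frac4{(p+1)(p+2)} .
\end{equation}

\noindent\underline{The average term:}
Fix $(s,t)$ and let $q=n-s-t+2$. Since $n\geq D^2+D\geq4D-4$, we have $q\geq n/2$. Let
$\ba$ be uniform in $Z(B_{s,t})$, and condition on the position of its first zero. The
other $q-1$ entries are then independent, and their minimum is $a_{(2)}$. An entry in a
direction with side $m_i$ is uniform on $\{1,\dots,m_i-1\}$ or on $\{0,\dots,m_i-1\}$, so
it stochastically dominates the uniform distribution on the latter set.

At least $q-3$ of these entries have side $m$, and each of those is nonzero with
probability at least $1/2$. Thus $\E[1/(1+|\ba|)]\leq4/q$: this is trivial for $q\leq4$
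and follows from~\eqref{eq:binomial} otherwise. Since $w'(\ba)\geq(1+|\ba|)/4$, Jensen's
inequality gives
$$
\E[\log w'(\ba)]\geq\log(q/16).
$$
All sides are at least $m-1\geq m/2$, so a union bound gives
$\Prb(w''(\ba)\leq\xi)\leq2q\xi/m$ for every $\xi>0$. Hence $w''(\ba)$ stochastically
dominates a uniform variable on $[0,m/(2q)]$. It is also at least $2$, and therefore
$$
\E[\log w''(\ba)]\geq\log\max\Big\{2,\frac m{2eq}\Big\}\geq\log\frac{m+q}{6q}.
$$
Adding the two bounds, we get $\E[\log w(\ba)]\geq\log\frac{m+q}{96}\geq\log\frac{m+n}{200}$.

\smallskip\noindent\underline{The number of terms:}
Let $r_k=m^k-(m-1)^k$, so that $r_n=r$ and $r_{k+1}\geq mr_k\geq0$. Summing geometric
series,
$$
L=\sum_{s,t=1}^D\Big((m-1)^2m^{n-s-t}-(m-2)^2(m-1)^{n-s-t}\Big)
=r_n-2r_{n-D}+r_{n-2D}\geq(1-2m^{-D})\,r .
$$
The same formula shows that $L\leq r$. By the choice of $D$ we have
$n<(D+1)(D+2)\leq3\cdot2^D$, so $m+n\leq4m^D$. The function $\log(4\xi)/\xi$ decreases for
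$\xi\geq2$, and so $2m^{-D}\log(m+n)\leq\log8$. From~\eqref{eq:logK} we obtain
$$
\log K\geq L\log(m+n)-L\log200\geq r\big(\log(m+n)-\log8-\log200\big),
$$
which is the first claim.

\smallskip\noindent\underline{Case $m=2$:}
Here two sides of $B_{s,t}$ equal $1$. So $Z(B_{s,t})$ is a copy of $\{0,1\}^p$ with
$p=n-s-t$, and $w(\ba)=\max\{1,2|\ba|-1\}$. For every integer $k\geq0$,
$$
\frac1{\max\{1,2k-1\}}\leq\frac1{2(k+1)}+\frac5{(k+1)(k+2)} .
$$
For large $n$ we have $p\geq n/2$. By~\eqref{eq:binomial},
$\E[1/w(\ba)]\leq\frac1p(1+\frac{20}p)$, and so
$$
\E[\log w(\ba)]\geq\log p-\frac{20}p\geq\log n-\frac{2(s+t)+40}{n}.
$$
We insert this in~\eqref{eq:logK} and use $\sum_{s,t\geq1}2^{-s-t}(2(s+t)+40)=48$. The
result is
$$
\log K\geq2^n\Big((1-2^{-D})^2\log n-\frac{48}n\Big)=2^n\big(\log n-\bigO(1/n)\big),
$$
because $D>\sqrt n-2$. This is the second claim.
\end{proof}

\section{Arbitrary rooted games}\label{sec:upper}

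We now show that no rooted game is much slower than the ladder game, at any level of
noise.

\begin{theorem}[Upper bound on mixing time]\label{thm:upper}
For every rooted game and every $\beta\geq0$,
$$
\tm=\bigO\big(n^2N\log N\cdot(2n+m-1)^r\big).
$$
If $m=2$ and $n\geq3$, then also $\tm=\bigO\big(n^34^n\cdot n^{2^n}\big)$. The implied
constants are absolute.
\end{theorem}
\begin{proof}
Let $\z$ be a root and let $H=\max_\x\E_\x[\tau_\z]$. In Lemma~\ref{lem:hit} we show that
$H\leq2n(2n+m-1)^r$, and that $H\leq2nNn^N$ if $m=2$ and $n\geq3$. In Lemma~\ref{lem:mix}
we show that $\tm=\bigO(nNH\log N)$.
\end{proof}

\begin{cor}\label{cor:main}
$T(\G)$ is finite if and only if $\G$ is rooted. There are absolute constants $c,C>0$ such
that, for all $n,m\geq2$,
$$
\big(c(m+n)\big)^{m^n-(m-1)^n}\leq T(n,m)\leq\big(C(m+n)\big)^{m^n-(m-1)^n}.
$$
Moreover, $T(n,2)=(n+\bigO(1))^{2^n}$.
\end{cor}
\begin{proof}
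The number $r$ counts the profiles with a zero entry, so $r\geq n(m-1)$ and $N\leq2^r$.
Hence $n^2N\log N=2^{\bigO(r)}$. Also, the $2^n$-th root of $\bigO(n^34^n)$ is at most
$1+\bigO(n2^{-n})$. The claims now follow from Observation~\ref{obs:unrooted},
Theorem~\ref{thm:upper}, and Theorem~\ref{thm:lower} with $\beta\to\infty$.
\end{proof}

Our examples have many ties, but the result does not depend on them.

\begin{obs}
$T(n,m)$ does not change if the supremum is restricted to games in which the payoffs of
each player are all distinct.
\end{obs}
\begin{proof}
Let $\G$ have a root $\z$, and fix $\beta$ and $t<\tm$. On each line select a best
response from which $\z$ can be reached in the fewest moves. An arbitrarily small
perturbation of the payoffs makes them distinct and makes the selected profile the only
best response on its line. The profile $\z$ remains a root. Since $d(t)$ is continuous in
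the payoffs, the inequality $d(t)>1/4$ is preserved.
\end{proof}

\subsection{Technical lemmas}

The exponent $r$ comes from the following dimension count.

\begin{lemma}\label{lem:rank}
Let $\ell_1,\dots,\ell_s$ be lines and let $\bv_1,\dots,\bv_s$ be profiles such that
$\bv_k\in\ell_k$ and $\bv_j\notin\ell_k$ for $j<k$. Then $s\leq r$.
\end{lemma}
\begin{proof}
The values of the indicator functions of the lines at the given profiles form a triangular
matrix with unit diagonal, so these functions are linearly independent. Take a basis
$\phi_0,\dots,\phi_{m-1}$ of the functions on $\{0,\dots,m-1\}$ with $\phi_0=1$. The
indicator of a line in direction $i$ does not depend on $x_i$. It is therefore a linear
combination of products $\phi_{a_1}(x_1)\cdots\phi_{a_n}(x_n)$ with $a_i=0$. There are $r$
products in which some index is zero.
\end{proof}

\begin{obs}
The maximum length of a shortest best-response path between two profiles, over all games
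with $n$ players and $m$ strategies, is exactly $r$.
\end{obs}
\begin{proof}
Let $\bv_1,\dots,\bv_{s+1}$ be a shortest path, and let $\ell_k$ be the line of its $k$-th
move. If $\bv_j\in\ell_k$ with $j<k$, then $\bv_j$ could move directly to $\bv_{k+1}$. So
Lemma~\ref{lem:rank} gives $s\leq r$. Conversely, take the ladder of Lemma~\ref{lem:box}
in $\Omega$, shrink each rung to $\{\bv_k\}$, and pick
$\bv_{r+1}\in\ell_r\setminus\{\bv_r\}$. In any game whose best responses obey (W1) and
(W2), a move from $\bv_k$ with $k\leq r$ leads to some $\bv_j$ with $j\leq k+1$. So
$\bv_{r+1}$ is at distance $r$ from $\bv_1$.
\end{proof}

Each best-response move has probability at least $1/(mn)$, so following a shortest path
gives a bound of about $(mn)^r$. To replace the product $mn$ by a sum we group the
profiles into rungs, this time according to their hitting times.

\begin{lemma}\label{lem:hit}
Let $\z$ be a root, let $\beta\geq0$, and let $H=\max_\x\E_\x[\tau_\z]$. Then
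$H\leq2n(2n+m-1)^r$. If $m=2$ and $n\geq3$, then $H\leq2nNn^N$.
\end{lemma}
\begin{proof}
Let $g(\x)=H-\E_\x[\tau_\z]$. Then $0\leq g\leq H$, $g(\z)=H$, and $g(\x_0)=0$ for some
$\x_0\neq\z$. For a line $\ell$ let $g(\ell)=\sum_{\y\in\ell}\sigma_\ell(\y)g(\y)$.
Conditioning on the first step gives
\begin{equation}\label{eq:firststep}
\sum_{\ell\ni\x}g(\ell)=n\,(g(\x)+1)\qquad\text{for all }\x\neq\z .
\end{equation}

\noindent\underline{General case:}
Sort the lines by nondecreasing $g(\ell)$, breaking ties arbitrarily. Assign each profile
$\x\neq\z$ to the last of the lines through it. Let $\ell_1,\dots,\ell_s$ be, in this
order, the lines that receive a profile. Let $C_k$ be the set of profiles assigned to
$\ell_k$, and let $\lambda_k=g(\ell_k)$. The line $\ell_k$ misses $C_{<k}$, so $s\leq r$
by Lemma~\ref{lem:rank}. Set also $C_{s+1}=\{\z\}$ and $\lambda_{s+1}=H$. The sequence
$\lambda_k$ is nondecreasing, so~\eqref{eq:firststep} and $g(\z)=H$ imply that
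\begin{equation}\label{eq:level}
\lambda_k\leq n\,(g(\y)+1)\qquad\text{for all }k\leq s+1\text{ and all }\y\notin C_{<k}.
\end{equation}
Taking $\y=\x_0$ we get $\lambda_1\leq n$.

Fix $k\leq s$. Since $\z$ is a root, some line $\ell$ meets $C_{\leq k}$ and has a best
response outside $C_{\leq k}$. Let $j\leq k$ be the least index such that $\ell$ meets
$C_j$. Then $g(\ell)\leq\lambda_j$ by the definition of $C_j$, and the number
$a=|\ell\cap C_{\leq k}|$ is at most $|C_j|+\dots+|C_k|$. For every $\beta$, a best
response is a most likely point of $\sigma_\ell$. Hence
$\sigma_\ell(\ell\setminus C_{\leq k})\geq1/(1+a)$, and some
$\y\in\ell\setminus C_{\leq k}$ has $g(\y)\leq(1+a)\lambda_j$. By~\eqref{eq:level},
$$
\lambda_{k+1}\leq n(1+a)\lambda_j+n .
$$
Let $M_k=\prod_{i<k}n(1+|C_i|)$. Since $n(1+a)\leq M_{k+1}/M_j$, we obtain
$$
\frac{\lambda_{k+1}}{M_{k+1}}\leq\frac{\lambda_j}{M_j}+\frac n{M_{k+1}} .
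$$
By induction, $\lambda_k/M_k\leq n\sum_{i\leq k}1/M_i\leq2n$ for all $k\leq s+1$. In
particular $H\leq2nM_{s+1}$. We multiply $M_{s+1}$ by $r-s$ further factors equal to $n$
and apply the inequality of arithmetic and geometric means. As $\sum_i|C_i|\leq N$, this
gives $M_{s+1}\leq(n+nN/r)^r$. Finally, by Bernoulli's inequality,
$$
\frac rN=1-\Big(1+\frac1{m-1}\Big)^{-n}\geq\frac n{n+m-1},
$$
so that $n+nN/r\leq2n+m-1$.

\smallskip\noindent\underline{Case $m=2$:}
Let $\theta(\x)=2n(1-P(\x,\x))$. Each of the $nN/2$ lines contributes $2$ to
$\sum_\x\theta(\x)$, so this sum equals $nN$. Let $\x_0,\x_1,\dots,\x_k=\z$ be a
best-response path without repeated profiles. Each of its moves has probability at least
$1/(2n)$, so $\theta(\x_j)\geq1$ for $j<k$. Equation~\eqref{eq:firststep} can be written
as $\sum_{\y\neq\x}P(\x,\y)g(\y)=1+(1-P(\x,\x))g(\x)$, and hence
$g(\x_{j+1})\leq2n+\theta(\x_j)g(\x_j)$. Therefore
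$$
H\leq2nk\prod_{j<k}\theta(\x_j)\leq2nN\Big(\frac{nN}k\Big)^k\leq2nNn^N .
$$
The last step holds because $(nN/k)^k$ increases with $k$ for $k\leq nN/e$, and
$k\leq N\leq nN/e$.
\end{proof}

It remains to pass from hitting to mixing. The chain need not be reversible or lazy, and
we need a bound that is linear in $H$. We use the variance contraction method of
Mihail~\cite{Mihail} and Fill~\cite{Fill}, with~\eqref{eq:repeat} in place of laziness.

\begin{lemma}\label{lem:mix}
For every game, every $\beta\geq0$ and every profile $\z$, we have
$\tm=\bigO(nNH\log N)$, where $H=\max_\x\E_\x[\tau_\z]$.
\end{lemma}
\begin{proof}
Let $A$ be a set with $\z\notin A$, and let $h(\x)\leq H$ be the expected time to reach
$\overline A$ from $\x$. Then $h-Ph=1$ on $A$, and $(h-Ph)(\x)\geq-H\cdot P(\x,A)$ for
$\x\notin A$. The function $h-Ph$ has mean zero under $\pi$, so
$\pi(A)\leq H\cdot Q(\overline A,A)$.

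Given a function $f$, let $0=c_0<c_1<\dots<c_p$ be the values of $F=|f-f(\z)|$. Let
$\delta_k=c_k-c_{k-1}$ and $A_k=\{F\geq c_k\}$. Then $F=\sum_{k=1}^p\delta_k\mathbf1_{A_k}$
with $p<N$, and no $A_k$ with $k\geq1$ contains $\z$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:poincare}
\mathrm{Var}_\pi(f)\leq\|F\|^2\leq N\sum_k\delta_k^2\,\pi(A_k)
\leq NH\sum_k\delta_k^2\,Q(\overline{A_k},A_k)\leq2NH\,\Dir(f).
\end{equation}
In the last step, a pair $(\x,\y)$ is counted for the indices $k$ with
$F(\x)<c_k\leq F(\y)$, and the corresponding $\delta_k$ add up to at most
$|f(\y)-f(\x)|$.

Let now $f$ have mean zero, and let $\Delta=\|f\|^2-\|P^2f\|^2$. By~\eqref{eq:repeat} and
Jensen's inequality,
$$
\Delta=\E_\pi\big[(f(X_2)-P^2f(X_0))^2\big]
\geq\tfrac1n\,\E_\pi\big[(f(X_1)-P^2f(X_0))^2\big]\geq\tfrac1n\|Pf-P^2f\|^2 .
$$
Consequently,
$$
2\Dir(Pf)=\big(\|Pf\|^2-\|P^2f\|^2\big)+\|Pf-P^2f\|^2\leq(n+1)\Delta .
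$$
Let $\kappa=(n+1)NH$. Applying~\eqref{eq:poincare} to $Pf$ we get
$\|P^2f\|^2\leq\|Pf\|^2\leq\kappa\Delta$, that is,
$\|P^2f\|^2\leq\frac\kappa{\kappa+1}\|f\|^2$.

Choose a profile $\y$ with $\pi(\y)\geq1/N$. For any set $A$, taking
$f=\mathbf1_A-\pi(A)$ gives
$$
|P^{2t}(\y,A)-\pi(A)|^2\leq N\|P^{2t}f\|^2\leq Ne^{-t/(\kappa+1)} .
$$
So the chain started at $\y$ is within distance $1/8$ of $\pi$ from time
$\bigO(\kappa\log N)$ on. If $\y\neq\z$, then $G_\z(\y)\leq H$, and
Theorem~\ref{thm:identities} gives $\E_\z[\tau_\y]\leq NH$. In every case
$\E_\x[\tau_\y]\leq2NH$ for all $\x$. By Markov's inequality, the chain visits $\y$ within
$16NH$ steps with probability at least $7/8$. The lemma follows from the strong Markov
property.
\end{proof}

\section{Potential games}\label{sec:pot}

A game is a \emph{potential game} if there is a function $\Phi$ such that, for every $i$,
the difference $u_i-\Phi$ is constant on each line in direction $i$. The OR game is an
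example. The logit dynamics of such a game is reversible, with $\pi(\x)$ proportional to
$e^{\beta\Phi(\x)}$~\cite{Blume}. Each $P_i$ is the conditional expectation given the
strategies of the other players, so the eigenvalues of $P$ are nonnegative (see
also~\cite{AFPPP}).

A \emph{snake} is a chordless cycle in the graph on $\Omega$ that joins two profiles when
they differ in one coordinate. Wojciechowski~\cite{Woj} proved that there is an absolute
constant $\gamma>0$ such that, for all $n,m\geq2$, the longest snake has length at least
$\gamma m^{n-1}$.

\begin{theorem}[Mixing time]\label{thm:pot}
For all $n,m\geq2$ there is a rooted potential game with payoffs in $\{0,-1\}$ and
$T(\G)\geq\frac{\gamma^2}{100}\,nm^{2n-2}$. Every rooted potential game has
$T(\G)\leq64\,nm^{2n-1}$.
\end{theorem}
\begin{proof}
\underline{Lower bound:}
Let $S$ be a longest snake and let $L$ be its length. Since $n\geq2$ we have $L\geq4$, so
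no line contains three points of $S$. Let every player have utility $0$ on $S$ and $-1$
elsewhere. This common utility is a potential. On a line that misses $S$ every profile is
a best response, and on any other line the best responses are the points of $S$. Hence $S$
can be reached from every profile, and every point of $S$ is a root.

On $S$ the chain $P_\infty$ moves to each of the two neighbors along the cycle with
probability $1/(2n)$, and otherwise stays. Its signed displacement after $t$ steps has
mean zero and variance $t/n$. By Chebyshev's inequality, the displacement is at least
$L/5$ in absolute value with probability at most $25t/(nL^2)$. Take $\x,\y\in S$ at
distance $\lfloor L/2\rfloor\geq2L/5$ along the cycle, and let $A$ be the set of points of
$S$ at distance less than $L/5$ from $\x$ along the cycle. For $t<nL^2/100$ we have
$P_\infty^t(\x,A)-P_\infty^t(\y,A)>1/2$. By continuity the same holds for $P$ when $\beta$
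is large, and~\eqref{eq:twostarts} gives $T(\G)\geq nL^2/100$.

\smallskip\noindent\underline{Upper bound:}
Let $\z$ be a root and let $\y\neq\z$. Best-response moves do not decrease $\Phi$. So
there is a path from $\y$ to $\z$ that changes one coordinate at a time and along which
$\Phi$ is nondecreasing. Take a shortest such path. No line contains three of its
profiles, since we could then go directly from the first to the third. Hence its edges lie
on distinct lines. Since $m^{n-1}$ lines cover $\Omega$, the number $k$ of its edges is at
most $2m^{n-1}$. Every profile on the path has stationary probability at least $\pi(\y)$.

For a function $f$, let $f(\ell)$ be its mean under $\sigma_\ell$. If $f(\y)=1$ and
$f(\z)=0$, then
$$
\Dir(f)=\frac1n\sum_\ell\sum_{\x\in\ell}\pi(\x)\big(f(\x)-f(\ell)\big)^2
\geq\frac{\pi(\y)}{2n}\sum_{\{\x,\x'\}}\big(f(\x)-f(\x')\big)^2\geq\frac{\pi(\y)}{2nk},
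$$
where the last sum is over the edges of the path. By Theorem~\ref{thm:reversible},
$G_\z(\y)\leq4nm^{n-1}$. From any starting profile, the expected number of visits to $\y$
before $\tau_\z$ is at most $G_\z(\y)$. Summing over $\y$, we get $\E_\x[\tau_\z]\leq H_0$
for all $\x$, where $H_0=4nm^{2n-1}$.

We conclude with a standard argument (compare~\cite[Chapter~10]{LPW}). As the eigenvalues
are nonnegative, $P^t(\z,\z)/\pi(\z)-1$ is nonnegative and nonincreasing in $t$. So
Theorems~\ref{thm:identities} and~\ref{thm:reversible} give
$$
4\|P^t(\z,\cdot)-\pi\|_{\mathrm{TV}}^2\leq\frac{P^{2t}(\z,\z)}{\pi(\z)}-1
\leq\frac{\E_\pi[\tau_\z]}{2t}\leq\frac{H_0}{2t}.
$$
The chain started at $\z$ is thus within distance $1/8$ of $\pi$ from time $8H_0$ on. From
any profile, $\z$ is visited within $8H_0$ steps with probability at least $7/8$. Hence
$\tm\leq16H_0$ for every $\beta$.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}

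We have measured how much it is worth to know that the mixing time of the logit dynamics is
bounded in $\beta$. With two strategies per player, the worst case is $2^n$ up to
polynomial factors for games with a dominant profile~\cite{AFPP,AFPPP}, it is
$\Theta(n4^n)$ for potential games, and it is $(n+\bigO(1))^{2^n}$ in general. The bound
for the OR game therefore extends to rooted potential games at the price of roughly a
square, and to all rooted games only at the price of a second exponential.

Two gaps remain. For general $m$ we have not determined the constant in the base of
Corollary~\ref{cor:main}, and we have made no attempt to optimize it. For potential games
our bounds differ by a factor of order $m$.

In our examples the utility of a player may depend on all the other players, and the bound
of Theorem~\ref{thm:lower} takes its full value only when $\beta\geq\log(mK)$. It would be
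interesting to find the corresponding worst case for games with local interactions, and
the least $\beta$ at which a rooted game with payoffs in $[-1,0]$ can be as slow as the
ladder game.

\end{document}
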